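\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{propositionA}{Proposition A}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
In~\cite{TF19}, Tabuada and Fraile state that their data-driven controller, sampled fast enough, stabilizes any globally feedback linearizable single-input single-output system with positive control gain, from any compact set of initial states and without persistency of excitation. Their statement leaves the tuning of the controller open, and we show that it fails if the tuning is fixed in advance. We give a short proof of it, for the same controller, under two tuning conditions that can always be met: the observer gain is large, and the initial estimate of the control gain is large relative to the feedback gain and the initial states. The proof covers every relative degree, gives exponential convergence, and rests on one Lyapunov inequality in which the parameter error does not appear. The closest work is~\cite{FMT20}, where the parameter observer is replaced by an integrator for the input; our starting point is that the observer already acts as such an integrator. We also borrow an orthogonality observed by Becker, Kumar, and Wei~\cite{BKW85} and the arc-length viewpoint of Bhat and Bernstein~\cite{BB10}.
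\end{abstract}

\title[Tuned data-driven control]{A short stability proof for\\ tuned data-driven control of\\ SISO feedback linearizable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Notation}
We write $|\cdot|$ for the Euclidean norm and $|z|_P=(z^\top Pz)^{1/2}$ for the norm defined by a symmetric positive definite matrix $P$. The sampling time is $T\in(0,1]$. The letter $t$ stands for continuous time, while $a(k)$ is the value of a signal $a$ at time $kT$. When $k$ is understood we write $a=a(k)$, $a^+=a(k+1)$, and $\Delta a=a^+-a$.

The expression $a=O(c)$ means $|a|\le Mc$ for a constant $M$. Constants may depend on the plant, on the compact sets under consideration, and on the fixed data of the controller. They never depend on $T$, on $k$, on the observer gains or their upper bound $\og$, on the noise, or on the particular initial state.

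\section{Models}
\label{Sec:Models}
The plant is:
\begin{equation}
\label{Plant}
\dot x=f(x)+g(x)u,\qquad y=h(x)+d,
\end{equation}
with $x\in\R^n$, scalar $u$ and $y$, unknown smooth $f,g,h$, and noise satisfying $|d|\le\overline d$. We assume that $h$ has relative degree $n$, that $L_gL_f^{n-1}h>0$, and that $\Psi=(h,L_fh,\dots,L_f^{n-1}h)$ is a diffeomorphism of $\R^n$ with $\Psi(0)=0$. This is the setting of~\cite{TF19}, where $n=2$ and the assumption on $\Psi$ is used implicitly. In the coordinates $z=\Psi(x)$ the plant reads:
\begin{equation}
\label{Normal}
\dot z=Az+B\big(\alpha(z)+\beta(z)u\big),\qquad y=z_1+d,
\end{equation}
where $Az=(z_2,\dots,z_n,0)^\top$, $B=(0,\dots,0,1)^\top$, and $\alpha$ and $\beta>0$ are smooth. The input equals $u(k)$ on $[kT,(k+1)T)$.

\section{Approximate models}
Euler's approximation is the only one we need. Let $F=F(k)$ be the right-hand side of the differential equation in~\eqref{Normal} at $(z(k),u(k))$.

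\begin{proposition}
\label{Prop:Euler}
Let $\mathcal D\subset\R^n\times\R$ be compact. For all small $T$ and all $(z(k),u(k))\in\mathcal D$, the solution exists on $[kT,(k+1)T]$ and satisfies there:
$$\ddot z(t)=O(|F|),\qquad z(t)=z(k)+O(T|F|),\qquad \Delta z=TF+O(T^2|F|).$$
\end{proposition}

\begin{proof}
The vector field is bounded on bounded sets, so for small $T$ the solution stays within distance $1$ of $z(k)$. Since $u$ is constant, $\ddot z=J\dot z$ with a bounded Jacobian $J$. Gronwall's inequality shows that $\dot z$ and $\ddot z$ are $O(|F|)$, and the rest follows by integration.
\end{proof}

\section{State estimation}
Fix an integer $\rho\ge n+1$. For $k\ge1$, fit a polynomial of degree at most $n$, by least squares, to the values of $y$ at the times $kT-jT/\rho$, $0\le j<\rho$. The estimate $\hz(k)\in\R^n$ lists the derivatives of orders $0,\dots,n-1$ of this polynomial at $kT$. This is the estimator of~\cite[Section~4]{TF19}, with the step of the model there read as the sample spacing $T/\rho$. We denote its error by $\eta=\hz-z$.

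\begin{proposition}
\label{Prop:Fit}
In the setting of Proposition~\ref{Prop:Euler}, $\eta^+=O\big(T^2|F|+\overline d\,T^{1-n}\big)$.
\end{proposition}

\begin{proof}
We have $z_1^{(n+1)}=\ddot z_n=O(|F|)$ on the sampling interval. The samples therefore differ by $O(T^{n+1}|F|+\overline d)$ from the values of the degree $n$ Taylor polynomial of $z_1$ at the right endpoint. In the rescaled time $t/T-(k+1)$, the fit is a linear map that does not depend on $T$ and reproduces polynomials of degree at most $n$. Hence $T^{i-1}\eta_i^+=O(T^{n+1}|F|+\overline d)$ for $1\le i\le n$.
\end{proof}

\section{Parameter estimation}
The observer of~\cite[Section~5]{TF19} is, for $k\ge1$:
\begin{equation}
\label{Observer}
\ha^+=\ha+\gamma\eps,\qquad \hb^+=\hb+\gamma u\eps,\qquad \eps=\Delta\hz_n-T\big(\ha+\hb u\big).
\end{equation}
The gain $\gamma=\gamma(k)$ ranges in an interval $[\ug,\og]\subset(0,\infty)$. At $k=0,1$ the estimates have given values $\ha_0\in\R$ and $\hb_0>0$.

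We shall not compare $(\ha,\hb)$ with $(\alpha,\beta)$. Everything we need about the observer is in the next statement, which does not involve the plant.

\begin{proposition}
\label{Prop:Observer}
Let $v$ be a scalar signal and put $r=|(\ha-v,\hb)|$. If $\ha+\hb u=v$ and $\hb\neq0$ at time $k$, then $r=|\hb|\sqrt{1+u^2}$ and:
\begin{align}
\label{Integrator}
v^+-\ha^+-\hb^+u&=\Delta v-(1+u^2)\gamma\eps,\\
\label{Radius}
|\Delta r|&\le|\Delta v|+\frac{1+u^2}{2r}(\gamma\eps)^2.
\end{align}
\end{proposition}

\begin{proof}
Substituting~\eqref{Observer} gives~\eqref{Integrator}. The vector $(\ha-v,\hb)=\hb\,(-u,1)$ is orthogonal to the increment $\gamma\eps\,(1,u)$ of the estimates. Adding this increment thus changes its length from $r$ to $\sqrt{r^2+(1+u^2)(\gamma\eps)^2}$, an increase of at most the last term in~\eqref{Radius}. Replacing $v$ by $v^+$ then changes the length by at most $|\Delta v|$.
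\end{proof}

The orthogonality used here is the one exploited in~\cite{BKW85} for stochastic self-tuning regulators.

\section{Controller design}
Let $K$ be stabilizing, meaning that $A_K=A+BK$ is Hurwitz. The controller of~\cite{TF19} applies a fixed input $u^*$ at $k=0,1$ and, for $k\ge2$:
\begin{equation}
\label{Controller}
u=\hb^{-1}(v-\ha),\qquad v=K\hz.
\end{equation}
It imitates the linearizing feedback $\overline u(z)=(Kz-\alpha(z))/\beta(z)$. In terms of the input error $e=u-\overline u(z)$ we have:
\begin{equation}
\label{Field}
F=A_Kz+B\beta(z)e.
\end{equation}

Under~\eqref{Controller} the left-hand side of~\eqref{Integrator} is $\hb^+\Delta u$, and we will see that $\eps$ is close to $T\beta e$. So, while $\hb$ is positive, the input is driven by an integrator that pushes $e$ to zero. Integrators of this kind are designed directly in approximate dynamic inversion~\cite{HLS07,THL09} and in~\cite{FMT20,MFT22}, and the error $e$ comes from that literature. Other model-free and adaptive schemes have likewise been rewritten as integral controllers~\cite{AFJ10,OP14,Bel26}. The additional task here is to keep $\hb$ away from zero and infinity. Inequality~\eqref{Radius} reduces this task to bounding the total variation of $v$.

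For this purpose we choose a symmetric positive definite $P$ and $\lambda>0$ with:
\begin{equation}
\label{DefineP}
z^\top PA_Kz+|z|_P\,|KA_Kz|\le-3\lambda|z|_P^2\qquad\text{for all }z\in\R^n.
\end{equation}
Any large multiple of a Lyapunov matrix of $A_K$ will do, since the first term scales linearly with $P$ and the second only as a square root. Along $\dot z=A_Kz$, this inequality makes $|z|_P$ decrease by at least the variation of $Kz$, as in the arc-length tests of~\cite{BB10}.

Given a compact set $\mathcal S$ of initial states, our first tuning condition is:
\begin{equation}
\label{Tuning}
\max_{x\in\mathcal S}|\Psi(x)|_P<\hb_0.
\end{equation}
Checking it takes only a bound on the initial output and its first $n-1$ derivatives. For a given $K$ it holds when $\hb_0$ is large. For a given $\hb_0>0$ it can be met by the usual low-gain scaling of $K$~\cite{Lin99}. Indeed, let $0<\omega\le1$ and $D=\operatorname{diag}(\omega^{n-1},\dots,\omega,1)$. Since $DA_{\omega KD}=\omega A_KD$, evaluating~\eqref{DefineP} at $\omega Dz$ shows that it also holds for the triple $(\omega KD,\omega^2DPD,\omega\lambda)$. For this triple the left-hand side of~\eqref{Tuning} tends to zero with $\omega$.

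\section{Main result}

\subsection{The noise-free scenario}
Theorem~7.1 of~\cite{TF19} asserts, for $n=2$ and all small $T$, that the state and the parameter estimates are uniformly bounded and that $x(t)\to0$. It does not say how $K$, the initial estimates, and $[\ug,\og]$ are chosen. They cannot be chosen once for all plants and all $\mathcal S$: Proposition~A in the Appendix shows that~\eqref{Controller} would then divide by zero, even for a double integrator with a constant load. The following theorem keeps the plants, the controller, and all the conclusions of~\cite[Theorem~7.1]{TF19}, and supplies the tuning.

\begin{theorem}
\label{Thm:Main}
Let the plant satisfy the assumptions of Section~\ref{Sec:Models} with $d=0$, and let $\mathcal S\subset\R^n$ be compact. Take any $u^*,\ha_0\in\R$ and $\hb_0>0$, and any $K,P,\lambda$ satisfying~\eqref{DefineP} and~\eqref{Tuning}. Then there are constants $\gamma^*\ge1$ and $\sigma^*,b>0$ with the following property. If:
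$$\gamma^*\le\gamma(k)\le\og\quad\text{for all }k,\qquad 0<T\le T^*=\sigma^*/\og^{\,2},$$
then for every $x(0)\in\mathcal S$ the closed loop~\eqref{Plant}, \eqref{Observer}, \eqref{Controller} is well defined and, for all $k\ge0$ and $t\ge0$:
$$\hb(k)>0,\qquad\big|\big(\ha(k),\hb(k)\big)\big|\le b,\qquad|x(t)|\le b\exp(-\lambda t).$$
\end{theorem}

The proof shows that a norm of $(z,e)$ decreases and that its decrease pays for the motion of $r$. The large gain absorbs the cross terms by completion of a square, a standard device in semiglobal stabilization~\cite{TP95}. No result from the cited papers is used.

\begin{proof}
Put $\sigma=\og^{\,2}T$, so that $T\le\og T\le\sigma$. We require finitely many times that $\sigma$ be below a constant, and $\sigma^*$ is the least of these constants.

\textbf{The first two steps:} fix $R_1$ and $R$ with $\max_{\mathcal S}|\Psi|_P<R_1<R<\hb_0$. Propositions~\ref{Prop:Euler} and~\ref{Prop:Fit} give $z(k)=z(0)+O(T)$ and $\eta(k)=O(T^2)$ for $k=1,2$. Hence $\eps(1)=O(T)$, the estimates at $k=2$ equal $(\ha_0,\hb_0)+O(\sigma)$, and $e(2)$ and $r(2)$ are bounded. We measure $w=(z,e)$ in the norm $\|\cdot\|$ of the inner product:
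$$\langle(z,e),(z',e')\rangle=z^\top Pz'+\mu ee'.$$
Since $r\ge\hb$ and $\hb_0>R$, we can fix a small $\mu>0$ and constants $0<r_1<r_2$ so that, for small $\sigma$:
\begin{equation}
\label{Start}
\|w(2)\|\le R_1,\qquad r_1+R\le r(2)\le r_2-R.
\end{equation}
The following bounds then hold at $k=2$, and we prove them for all $k\ge2$ by induction:
\begin{equation}
\label{Hyp}
\|w\|\le R,\qquad r_1\le r\le r_2,\qquad\hb>0,\qquad|\eta|\le T.
\end{equation}

\textbf{One step of the closed loop:} assume~\eqref{Hyp} at time $k$. Then $z$ and $u$ are bounded, $F=O(\|w\|)$, and both $\beta=\beta(z)$ and $\hb=r/\sqrt{1+u^2}$ lie between positive constants. All remainders will be measured by:
$$\delta=\og|\eta|+\og^{\,2}T^2\|w\|=O(\sigma).$$
Propositions~\ref{Prop:Euler} and~\ref{Prop:Fit} give $\Delta\hz=TF+O(|\eta|+T^2\|w\|)$. The last entry of $F$ is $Kz+\beta e$, while $\ha+\hb u=v=Kz+K\eta$. Therefore:
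$$\Delta v=TKF+O(\delta),\qquad\gamma\eps=\gamma T\beta e+O(\delta).$$
In particular $\gamma\eps=O(\sigma)$, so for small $\sigma$ the new estimate $\hb^+$ also lies between positive constants and $u^+$ is defined. Moreover $(\gamma\eps)^2=O(\delta)$, and~\eqref{Radius} becomes:
\begin{equation}
\label{StepR}
|\Delta r|\le T|KF|+O(\delta).
\end{equation}
Now divide~\eqref{Integrator} by $\hb^+$ to get $\Delta u$, and subtract $\overline u(z^+)-\overline u(z)=O(T\|w\|)$ to get $\Delta e$. The result is:
$$w^+=w+TG+O(\delta),\qquad G=\big(F,\,-\gamma\kappa e+O(\|w\|)\big),$$
where $\kappa=(1+u^2)\beta/\hb^+$ lies between positive constants.

\textbf{The Lyapunov inequality:} we have $F=A_Kz+O(|e|)$ by~\eqref{Field}, and $\|w\|=|z|_P+O(|e|)$. Hence~\eqref{DefineP} provides constants $C,c>0$ with:
$$\langle w,G\rangle+\|w\|\,|KF|\le-3\lambda\|w\|^2+C\|w\|\,|e|-c\gamma e^2.$$
We set $\gamma^*=\max\{1,C^2/(4c\lambda)\}$, which makes the right-hand side at most $-2\lambda\|w\|^2$. Concavity of the square root and $G=O(\og\|w\|)$ give:
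$$\|w+TG\|\le\|w\|+\frac{2T\langle w,G\rangle+T^2\|G\|^2}{2\|w\|}\le(1-2\lambda T)\|w\|-T|KF|+O(\delta).$$
The final bound also holds when $w=0$, since $G=0$ in that case. On adding~\eqref{StepR}, the terms $T|KF|$ cancel. Together with Proposition~\ref{Prop:Fit}, this yields a constant $M$ with:
$$\|w^+\|+|\Delta r|\le(1-2\lambda T)\|w\|+M\delta,\qquad|\eta^+|\le MT^2\|w\|.$$
Let $W=\|w\|+2M\og|\eta|$. As soon as $(M+2M^2)\sigma\le\lambda$ and $\lambda T\le1/2$, these two bounds combine into:
\begin{equation}
\label{Key}
W^++|\Delta r|\le(1-\lambda T)W.
\end{equation}

\textbf{Closing the induction:} for small $\sigma$ we have $W(2)\le R_1+O(\sigma)\le R$. If~\eqref{Hyp} holds at times $2,\dots,k$, summing~\eqref{Key} gives:
$$W(k+1)+|r(k+1)-r(2)|\le W(2)\le R.$$
By~\eqref{Start}, the first two bounds in~\eqref{Hyp} hold at time $k+1$. We saw that $\hb^+>0$, and $|\eta^+|\le MRT^2\le T$ for small $\sigma$. The induction is complete.

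The estimates are bounded because $|(\ha,\hb)|\le r+|v|$. Finally,~\eqref{Key} gives $\|w(k)\|\le R(1-\lambda T)^{k-2}$, so $z(t)=O(\exp(-\lambda t))$ by Proposition~\ref{Prop:Euler}. The same holds for $x=\Psi^{-1}(z)$, since $\Psi^{-1}$ fixes the origin and is Lipschitz on bounded sets.
\end{proof}

The threshold $\gamma^*$ depends on the plant, but it need not be known. The constant gain $\gamma=T^{-1/3}$ meets both requirements of the theorem for all small $T$, so only the sampling time remains to be adjusted to $\alpha$ and $\beta$. We do not claim that either tuning condition is sharp, or that each is needed separately.

\subsection{The noisy scenario}
For noisy measurements,~\cite{TF19} replaces the update of $\hb$ by:
\begin{equation}
\label{Projected}
\hb^+=\Pi\big(\hb+\gamma u\eps\big),
\end{equation}
where $\Pi$ is the nearest-point projection onto an interval $[\underline\beta,\overline\beta]\subset(0,\infty)$. The projection takes over the role of $r$, and~\eqref{Tuning} is no longer needed. We obtain the following version of~\cite[Theorem~7.2]{TF19}. It does not ask the interval to contain the values of $\beta$. It does require a large gain and, like~\cite[Theorem~8.3]{FMT20}, small noise.

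\begin{theorem}
Let the plant satisfy the assumptions of Section~\ref{Sec:Models}, and let $\mathcal S\subset\R^n$ be compact. Take any $u^*,\ha_0\in\R$ and $\hb_0\in[\underline\beta,\overline\beta]$, and any $K,P,\lambda$ satisfying~\eqref{DefineP}. Then there are constants $\gamma^*\ge1$ and $\sigma^*,b>0$ with the following property. If:
$$\gamma^*\le\gamma(k)\le\og\quad\text{for all }k,\qquad0<T\le\sigma^*/\og^{\,2},\qquad\nu:=\og\,\overline d\,T^{-n}\le\sigma^*,$$
then for every $x(0)\in\mathcal S$ the closed loop using~\eqref{Projected} satisfies, for all $k\ge0$ and $t\ge0$:
$$\big|\big(\ha(k),\hb(k)\big)\big|\le b,\qquad|x(t)|\le b\big(\exp(-\lambda t)+\nu\big).$$
\end{theorem}

\begin{proof}
Repeat the previous proof with any $R>R_1>\max_{\mathcal S}|\Psi|_P$, omitting everything about $r$. The estimate $\hb$ now lies between positive constants by construction. We have $\hb^+=\hb+\theta\gamma u\eps$ for some $\theta=\theta(k)\in[0,1]$, so $1+u^2$ becomes $1+\theta u^2$ in~\eqref{Integrator} and in $\kappa$. This leaves $\kappa$ between positive constants.

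By Proposition~\ref{Prop:Fit}, the noise adds $O(\nu T/\og)$ to each $\eta(k)$. For small $\sigma$ and $\nu$ we therefore still have $|\eta|\le T$ and $W(2)\le R$, and the remainders $O(\delta)$ become $O(\delta+\nu T)$. In place of~\eqref{Key} we get $W^+\le(1-\lambda T)W+M'\nu T$ for a constant $M'$. If $M'\nu\le\lambda R$, this preserves $W\le R$ and gives:
$$W(k)\le R(1-\lambda T)^{k-2}+M'\nu/\lambda.$$
The bound on $x$ follows as before, and $\ha=v-\hb u$ is bounded.
\end{proof}

\section*{Appendix}
We show that no fixed tuning of~\eqref{Observer} and~\eqref{Controller} works for all plants and all compact sets. The proofs above do not depend on this fact.

\begin{propositionA}
Let $n=2$. Fix a stabilizing $K=(K_1,K_2)$, numbers $u^*,\ha_0\in\R$ and $\hb_0>0$, and bounds $0<\ug\le\og$. There are $m>0$ and a compact segment $\mathcal S\subset\R^2$ such that the following holds for the plant:
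$$\dot z_1=z_2,\qquad\dot z_2=u-m,\qquad y=z_1.$$
For every small $T$ and every sequence $\gamma(k)\in[\ug,\og]$, some initial state in $\mathcal S$ leads to $\hb(k)=0$ for some $k\ge2$.
\end{propositionA}

\begin{proof}
Put $L=2(\og/\ug)^{1/2}\ge2$ and $t_1=3\hb_0/(\ug m)$, with $m\ge1$ to be chosen. Since $K_1\ne0$, the equations:
$$K_1z_2-K_2m=-3\og m,\qquad Kz=\ha_0+\hb_0s,\qquad s\in[-1,L+1],$$
parametrize a segment $\mathcal S$. The output is quadratic on each sampling interval, so $\hz=z$ and $v=Kz$.

In this paragraph constants may depend on the fixed tuning but not on $m$. As long as $t\le t_1$ and the inputs from $k=2$ on satisfy $|u|\le L+1$, the velocity $z_2$ changes by $O(1)$. Hence $\dot v=K_1z_2+K_2(u-m)=-3\og m+O(1)$ and $v=O(1)$. For such steps $k\ge2$ we have $\eps=T(u-m-v)=-T(m+O(1))$, and if $\hb^+\neq0$ then~\eqref{Integrator} gives:
$$\hb^+\Delta u=Tm\big(\gamma(1+u^2)-3\og+O(1/m)\big).$$
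We can thus fix $m$ so large that, for all such steps:
$$\eps\le-Tm/2,\qquad\hb^+\Delta u<0\ \text{ if }|u|\le1,\qquad\hb^+\Delta u>0\ \text{ if }|u|\ge L.$$

As $T\to0$ we have $\hb(2)\to\hb_0$ and $u(2)\to s$, uniformly in $s$ and in the gains. Take $T$ small, let $N=\lfloor t_1/T\rfloor$, and suppose that $\hb$ never vanishes for any $s$. Then every $\hb(k)$ and $u(k)$ is continuous in $s$.

Consider first $s=-1$. While $u\in[-L-1,0]$ we have $\Delta\hb=\gamma u\eps\ge0$, so $\hb^+\ge\hb(2)$ and $|\Delta u|\le1$ for small $T$. The signs of $\Delta u$ found above then keep $u$ in $[-L-1,0]$. Thus $\hb(k)>0$ for all $k\le N$. By continuity, this holds for every $s$.

It follows that, for the steps considered above, $u=1$ implies $u^+<1$ and $u=L$ implies $u^+>L$. A continuous function on a compact interval whose range contains $[1,L]$ maps some compact subinterval onto $[1,L]$. By induction we obtain intervals $J_2\supseteq\dots\supseteq J_N$ of values of $s$ such that $u(k)$ maps $J_k$ onto $[1,L]$. For $s\in J_N$ the inputs $u(2),\dots,u(N)$ all lie in $[1,L]$, and so:
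$$\hb(N)\le\hb(2)-(N-2)\ug Tm/2.$$
The right-hand side tends to $-\hb_0/2$ as $T\to0$, which contradicts $\hb(N)>0$.
\end{proof}

\begin{thebibliography}{BKW85}

\bibitem[AFJ10]{AFJ10}
B.~d'Andr\'ea-Novel, M.~Fliess, C.~Join, H.~Mounier, and B.~Steux.
A mathematical explanation via ``intelligent'' PID controllers of the strange ubiquity of PIDs.
arXiv:1005.0440, 2010.

\bibitem[BB10]{BB10}
S.~P. Bhat and D.~S. Bernstein.
Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria.
\emph{Mathematics of Control, Signals, and Systems}, 22:155--184, 2010.

\bibitem[Bel26]{Bel26}
M.~C. Belhadjoudja.
Fast sampling or high gain? iP versus PI control.
arXiv:2611.13153, 2026.

\bibitem[BKW85]{BKW85}
A.~Becker, P.~R. Kumar, and C.-Z. Wei.
Adaptive control with the stochastic approximation algorithm: geometry and convergence.
\emph{IEEE Transactions on Automatic Control}, 30:330--338, 1985.

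\bibitem[FMT20]{FMT20}
L.~Fraile, M.~Marchi, and P.~Tabuada.
Data-driven stabilization of SISO feedback linearizable systems.
arXiv:2003.14240, 2020.

\bibitem[HLS07]{HLS07}
N.~Hovakimyan, E.~Lavretsky, and A.~Sasane.
Dynamic inversion for nonaffine-in-control systems via time-scale separation. Part I.
\emph{Journal of Dynamical and Control Systems}, 13:451--465, 2007.

\bibitem[Lin99]{Lin99}
Z.~Lin.
\emph{Low Gain Feedback}.
Springer, 1999.

\bibitem[MFT22]{MFT22}
M.~Marchi, L.~Fraile, and P.~Tabuada.
Dirty derivatives for output feedback stabilization.
arXiv:2202.01941, 2022.

\bibitem[OP14]{OP14}
R.~Ortega and E.~Panteley.
Adaptation is unnecessary in $\mathcal L_1$-``adaptive'' control.
arXiv:1409.2389, 2014.

\bibitem[TF19]{TF19}
P.~Tabuada and L.~Fraile.
A note on data-driven control for SISO feedback linearizable systems without persistency of excitation.
arXiv:1909.01959, 2019.

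\bibitem[THL09]{THL09}
J.~Teo, J.~P. How, and E.~Lavretsky.
On approximate dynamic inversion and proportional-integral control.
In \emph{American Control Conference}, pages 1592--1597, 2009.

\bibitem[TP95]{TP95}
A.~Teel and L.~Praly.
Tools for semiglobal stabilization by partial state and output feedback.
\emph{SIAM Journal on Control and Optimization}, 33:1443--1488, 1995.

\end{thebibliography}

\end{document}
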